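\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cost}{\mathcal C}
\DeclareMathOperator{\dist}{dist}

\title{Observability on lattice points for non-negative solutions\\
of heat equations: the critical exponent $d/6$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-negative solutions of $\partial_tu=(\Delta+V(x))u$ in $\R^d$ are known to be
observable on the lattice $\Z^d$ at a single time when $V$ is uniformly locally in
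$L^p$ with $p>\max\{1,d/2\}$. Suppose that the positive part of $V$ has form bound
less than one, and that the negative part satisfies a survival condition at the
lattice points, which is automatic for $p>d/2$. We prove that it is then enough for
the negative part to be uniformly locally in $L^p$ with $p\ge1$ and $p>d/6$. Neither
restriction on $p$ can be relaxed if the inequality is to hold at all times. We find
the optimal order of the cost throughout this range. In the previously known range,
the cost is $e^{(d/8+o(1))/t}$ as $t\to0$ and stays bounded as $t\to\infty$. We also
treat time-dependent potentials and other discrete sets, and give an application to
impulse control.
\end{abstract}

\section{Introduction}

We consider the heat equation with a real potential in $\R^d$, $d\ge1$:
\begin{equation}\label{heat}
\begin{cases}
\partial_tu=(\Delta+V)u, & (t,x)\in\R^+\times\R^d,\\
u(0,\cdot)=u_0\in L^2(\R^d).
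\end{cases}
\end{equation}
For $V=0$ and data of arbitrary sign, the observable measurable sets are the thick
sets \cite{EV,WWZZ}, while the values on a fine lattice control the solution up to a
small multiple of the norm of $u_0$ \cite{WWZ}. M.~Wang, C.~Zhang and L.~Zhang
\cite{WZZ} showed that this error is unavoidable in general, but that it disappears
for data of one sign. For $0<p<\infty$, write $V\in L^p_{U,loc}$ if
$\sup_x\int_{|x-y|\le1}|V(y)|^p\dd y<\infty$. Their main result
\cite[Theorem 1.2]{WZZ} says that if $V=V(x)\in L^p_{U,loc}$ with $p>\max\{1,d/2\}$
and $u_0\ge0$, then\footnote{The integer lattice is written $\mathbb N^d$ in that
statement.}
\begin{equation}\label{old}
\int_{\R^d}u^2(t,x)\dd x\le e^{C(1+t+\frac1t)}\sum_{n\in\Z^d}u^2(t,n),\qquad t>0.
\end{equation}
The proof uses two-sided Gaussian bounds for the heat kernel, and $d/2$ is the
exponent at which such bounds break down. This suggests three questions.
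\begin{description}
\item[(1)] How singular can the potential be?
\item[(2)] What is the true size of the constant?
\item[(3)] Which discrete sets can replace the lattice?
\end{description}

Since point values are observed, we must fix a representative of the solution. Let
$X$ be Brownian motion with generator $\Delta$, so that its transition density is
$G_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}$. For a Borel potential $V(t,x)=V_+-V_-$ and
$u_0\ge0$, the solution of \eqref{heat} means the Feynman--Kac solution
\begin{equation}\label{FK}
u(t,x)=\E_x\big[e^{J_+}e^{-J_-}u_0(X_t)\big],\qquad
J_\pm=\int_0^tV_\pm(t-s,X_s)\dd s,
\end{equation}
with $\infty\cdot0=0$. It is the pointwise limit of the solutions with truncated
potentials (see Step 3 in the proof of Theorem \ref{thm-general}). For the potentials
in \eqref{old} it is the usual continuous solution \cite{Simon}. Data $u_0\le0$ are
handled by changing the sign.

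We write $\|\cdot\|$ for the norm of $L^2(\R^d)$, $B_r(x)$ for an open ball, and
$Q_r(x)$ for the cube with center $x$ and side $r$. Throughout the paper, observation
sets $E\subset\R^d$ are assumed to satisfy $\sup_x\#(E\cap Q_1(x))<\infty$. We denote
by $\cost(t;V,E)$ the least constant such that
\[
\|u(t)\|^2\le\cost(t;V,E)\sum_{n\in E}u^2(t,n)
\qquad\text{whenever } 0\le u_0\in L^2(\R^d),
\]
and set $\cost(t;V,E)=\infty$ if no finite constant works.

The two parts of $V$ play different roles. On $V_+$ we impose the form bound
\begin{equation}\label{form}
\int_{\R^d}V_+(t,x)f^2(x)\dd x\le\alpha\|\nabla f\|^2+\beta\|f\|^2,
\qquad t>0,\ f\in H^1(\R^d),
\end{equation}
with $\alpha,\beta\ge0$. We call $V_+$ \emph{admissible} if \eqref{form} holds with
$\alpha<1$, or if $d\le3$ and it holds with $\alpha=1$. The part $V_-$ absorbs heat,
and may do so right at an observation point. We measure this by the survival
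probability
\[
\omega_t(x)=\E_x\exp\Big(-\int_0^{\min\{t,1\}}V_-(t-s,X_s)\dd s\Big).
\]

Our first theorem answers the first two questions for the lattice. For $p>d/6$, put
\[
\gamma_p=\max\Big\{1,\frac{d-2p}{6p-d}\Big\}.
\]

\begin{theorem}\label{thm-lattice}
In this theorem all potentials are independent of time.
\begin{description}
\item[(i)] Let $p\ge1$ and $p>d/6$. Assume that $V_+$ is admissible, that
$V_-\in L^p_{U,loc}$, and that
\begin{equation}\label{survive}
\inf_{n\in\Z^d}\omega_1(n)>0,
\end{equation}
which is automatic if $p>d/2$. Then there is $C=C(d,p,V)$ such that every solution
of \eqref{heat} with $u_0\ge0$ satisfies
\[
\int_{\R^d}u^2(t,x)\dd x\le e^{C(1+t^{-\gamma_p})}\sum_{n\in\Z^d}u^2(t,n),
\qquad t>0.
\]
If moreover $p>d/4$, then $\limsup_{t\to0}t\log\cost(t;V,\Z^d)\le d/8$.
\item[(ii)] In each of the following cases there is a locally bounded $V\le0$ in
$L^p_{U,loc}$ which satisfies \eqref{survive} and has the stated property.
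\begin{itemize}
\item[(a)] If $0<p<\max\{1,d/6\}$, then $\cost(t;V,\Z^d)=\infty$ for all $t>0$.
\item[(b)] If $p=d/6$ and $T>0$ is given, then $\cost(t;V,\Z^d)=\infty$ for all
$t\in(0,T]$.
\item[(c)] If $d/6<p\le d/4$ and $N>0$ is given, then
$\cost(t;V,\Z^d)\ge\exp(Nt^{-\gamma_p})$ for all small $t$.
\end{itemize}
\item[(iii)] If $d\ge4$, there is a smooth $V\ge0$ satisfying \eqref{form} with
$\alpha=1$ such that $\cost(t;V,\Z^d)=\infty$ for all $t>0$.
\end{description}
\end{theorem}

For example, take $p=1$, with $V_+$ admissible and \eqref{survive} in force. The
worst-case cost for small $t$ is then $e^{(d/8+o(1))/t}$ if $d\le3$, $e^{C/t}$ if
$d=4$, and $e^{C/t^3}$ if $d=5$. If $d\ge6$, it can be infinite.

Part (i) is a special case of an estimate for time-dependent potentials and general
sets. All that we use about the size of $V_-$ is the Morrey condition
\begin{equation}\label{morrey}
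r^{-d}\int_{Q_r(x)}V_-(t,y)\dd y\le Kr^{-m},\qquad t>0,\ x\in\R^d,\ 0<r\le1.
\end{equation}
By H\"older's inequality, $V_-\in L^p_{U,loc}$ with $p\ge1$ implies \eqref{morrey}
for every $m\ge d/p$. Let $\rho(E)=\sup_x\dist(x,E)$ be the covering radius of $E$,
with $\rho(\emptyset)=\infty$.

\begin{theorem}\label{thm-general}
Assume that $V_+$ is admissible and that \eqref{morrey} holds with $2<m<6$. Let $t>0$,
and suppose that $\rho(E)\le\rho<\infty$ and $\omega_t\ge\delta>0$ on $E$. Then every
solution of \eqref{heat} with $u_0\ge0$ satisfies
\begin{equation}\label{main}
\int_{\R^d}u^2(t,x)\dd x\le
\exp\Big(\frac{\rho^2}{2t}+C(1+t^{-\gamma})\Big)\sum_{n\in E}u^2(t,n),
\qquad\gamma=\frac{m-2}{\min\{2,6-m\}},
\end{equation}
where $C$ depends only on $d,\alpha,\beta,m,K,\rho,\delta$.
\end{theorem}

When $V_+$ is as regular as in \cite{WZZ}, there is a converse, and the third
question has a complete answer.

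\begin{theorem}\label{thm-sets}
Assume that \eqref{morrey} holds with $2<m<6$, and that $V_+(t,\cdot)$ is bounded in
$L^q_{U,loc}$, uniformly in $t$, for some $q>\max\{1,d/2\}$.
\begin{description}
\item[(i)] For each $t>0$, we have $\cost(t;V,E)<\infty$ if and only if
$\{n\in E:\omega_t(n)\ge\delta\}$ has finite covering radius for some $\delta>0$.
\item[(ii)] If $m<4$, $\rho(E)<\infty$ and $\inf_{0<t\le1}\inf_E\omega_t>0$, then
\[
\lim_{t\to0}t\log\cost(t;V,E)=\tfrac12\rho(E)^2.
\]
\end{description}
\end{theorem}

These theorems improve \eqref{old} for every potential that it covers. For such $V$,
the inequality holds on $E$ exactly when $\rho(E)<\infty$. On $\Z^d$, the constant in
\eqref{old} can be replaced by $\exp(\frac d{8t}+C_\varepsilon(1+t^{-\varepsilon}))$
for any $\varepsilon>0$, and $d/8$ is optimal for each $V$.

\begin{remark}\label{rem-survive}
The survival condition cannot be omitted, by Theorem \ref{thm-sets}(i), but it is
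mild. It holds if $V_-$ is bounded on an $\varepsilon$-neighborhood of $E$, as one
sees by keeping only the paths that stay in $B_\varepsilon(n)$. Also, Jensen's
inequality gives
\[
-\log\omega_t(x)\le\int_0^{\min\{t,1\}}\big(G_s*V_-(t-s,\cdot)\big)(x)\dd s.
\]
If \eqref{morrey} holds with some $m<2$, the right side is bounded uniformly in $t$
and $x$, by \eqref{gaussmean} below. For any $m$ and $0<\varepsilon\le1$, its mean
over $Q_\varepsilon(n)$ is at most $K\varepsilon^{-m}$. Thus, for a time-independent
potential satisfying \eqref{morrey}, the condition can always be achieved by an
arbitrarily small displacement of the lattice points.
\end{remark}

We now discuss related work. For solutions of arbitrary sign and bounded potentials
on $\R^d$, see \cite{DWZ,WZ}. Le Balc'h \cite{LB} proved sharp estimates for
non-negative solutions, with bounded potentials and open observation sets in bounded
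domains. Miller \cite{Miller} showed by a heat kernel argument that the squared
maximal distance to the observation set bounds the small-time exponential rate from
below; see also \cite{BHT}. Our lower bound in Theorem \ref{thm-sets}(ii) follows his
idea. Laurent and L\'eautaud \cite{LL} used the Li--Yau inequality to show that this
distance governs the cost for positive solutions on compact manifolds. For absorbing
potentials in $L^p$ with $p\le d/2$, non-negative solutions can have zeros. These are
studied, in the elliptic case, in \cite{Ancona,OP,Klimsiak}, and heat kernels for
supercritical killing potentials are estimated in \cite{CKS}. We know of no earlier
inequality of the type \eqref{old} for these Lebesgue classes.

The number $6$ comes from a competition. Under \eqref{morrey}, at least a fraction
$\exp(-Cr^{1-m/2})$ of the heat spread over a cube of side $r$ escapes from it. Heat
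that stays concentrated at scale $r$ decays like $\exp(-ct/r^2)$. The decay dominates
when $m/2-1<2$. We prove the first fact with a Cameron--Martin shift and Jensen's
inequality, a standard device in large deviations (cf.\ \cite{BD}); our shift is
random and is chosen to spread the paths at the optimal speed. The second fact comes
from a Poincar\'e inequality, weighted as in \cite{FKS} when $\alpha=1$. We combine
them by Nash's differential inequality method \cite{Nash}, in a form close to the
proofs of intrinsic ultracontractivity in \cite{DS,FYW}.

We do not decide whether, for $p=d/6$ and a fixed time-independent potential, the
inequality holds for large $t$. Nor do we claim that the remainder $t^{-\gamma}$ in
\eqref{main} is optimal when $m<4$.

Section 2 contains the proofs of the three theorems. Section 3 applies Theorem
\ref{thm-general} to impulse controls of one sign.

\section{Proofs of main results}

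Two elementary bounds will be used repeatedly. Tiling $\R^d$ by unit cubes gives
\begin{equation}\label{gausssum}
\sup_{x}\sum_{n\in E}G_t(n-x)\le C(d,E)(1+t^{-d/2}),\qquad t>0.
\end{equation}
Tiling it by cubes of side $r$ shows that \eqref{morrey} implies
\begin{equation}\label{gaussmean}
G_{r^2}*V_-(t,\cdot)\le C(d)Kr^{-m},\qquad0<r\le1.
\end{equation}

The first lemma bounds from below the heat that travels from a small set to an
observation point.

\begin{lemma}\label{lem-escape}
Let $m>2$, $0<T\le1$ and $0<r\le\sqrt{T/2}$. Let $W\ge0$ be a bounded Borel function
on $(0,T)\times\R^d$ that satisfies \eqref{morrey} in place of $V_-$. Suppose that
$n\in\R^d$ and
\[
\E_n\exp\Big(-\int_0^{r^2}W(\sigma,X_\sigma)\dd\sigma\Big)\ge\delta>0.
\]
Then for every $z\in\R^d$ and every Borel set $A\subset Q_r(z)$ with $|A|\ge r^d/2$,
\begin{equation}\label{escape}
\E_n\Big[e^{-\int_0^TW(\sigma,X_\sigma)\dd\sigma}\one_A(X_T)\Big]
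\ge\exp\Big(-\frac{(|z-n|+Cr)^2}{4(T-r^2)}-Cr^{1-m/2}\Big),
\end{equation}
where $C=C(d,m,K,\delta)$.
\end{lemma}

\begin{proof}
Denote the left side of \eqref{escape} by $I$. Put $L=T-r^2$ and
$\widetilde W(\sigma,\cdot)=W(r^2+\sigma,\cdot)$. The measure
\[
\nu(\mathrm dx)=\E_n\Big[e^{-\int_0^{r^2}W(\sigma,X_\sigma)\dd\sigma};\
X_{r^2}\in\mathrm dx\Big]
\]
has mass $|\nu|\ge\delta$ and satisfies $\nu(\mathrm dx)\le G_{r^2}(x-n)\dd x$. Take
four independent random elements: $\xi$ with law $\nu/|\nu|$, $Y$ uniform on $A$, $Z$
uniform on $Q_1(0)$, and a Brownian motion $X$ started at $0$. For $0\le\sigma\le L$
set
\[
b_\sigma=\Big(1-\frac\sigma L\Big)\xi+\frac\sigma LY+X_\sigma-\frac\sigma LX_L.
\]
Given $\xi$ and $Y$, this is the Brownian bridge from $\xi$ to $Y$. The Markov
property at time $r^2$ therefore gives
\begin{equation}\label{bridge}
I=|\nu|\,|A|\;\E\Big[G_L(\xi-Y)
\exp\Big(-\int_0^L\widetilde W(\sigma,b_\sigma)\dd\sigma\Big)\Big].
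\end{equation}

With $k=1+m/2$, define
\[
\theta(\sigma)=\big(r^k+\min\{\sigma,L-\sigma\}\big)^{1/k}-r.
\]
Then $\theta(0)=\theta(L)=0$ and $0<\theta\le1$ on $(0,L)$. Since $m>2$,
\begin{equation}\label{theta}
|\theta'|^2\le(r+\theta)^{-m},\qquad
\int_0^L(r+\theta)^{-m}\dd\sigma\le2\int_0^\infty(r^k+\sigma)^{-m/k}\dd\sigma
=\frac{2(m+2)}{m-2}\,r^{1-m/2}.
\end{equation}
For a Lipschitz path $\phi$ with $\phi(0)=0$ and a measurable functional $\Phi\ge0$,
the Cameron--Martin formula reads
\[
\E\,\Phi(X)=\E\Big[\Phi(X+\phi)\exp\Big(-\frac12\int_0^L\phi'\cdot\mathrm dX
-\frac14\int_0^L|\phi'|^2\dd\sigma\Big)\Big].
\]
We apply it in \eqref{bridge}, conditionally on $(\xi,Y,Z)$, with $\phi=\theta Z$.
Because $\theta(L)=0$, the shift changes $b$ into $b+\theta Z$. The stochastic
integral has mean zero, so Jensen's inequality yields
\begin{equation}\label{jensen}
\log I\ge\log\frac{|\nu|\,|A|}{(4\pi L)^{d/2}}-\frac{\E|\xi-Y|^2}{4L}
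-\frac{\E|Z|^2}4\int_0^L|\theta'|^2\dd\sigma-\int_0^Lw(\sigma)\dd\sigma,
\end{equation}
where $w(\sigma)=\E\,\widetilde W(\sigma,b_\sigma+\theta(\sigma)Z)$.

We bound $w(\sigma)$ by averaging over one variable while the others are fixed.
\begin{itemize}
\item Averaging over $Z$ and using \eqref{morrey} gives
$w(\sigma)\le K\theta(\sigma)^{-m}$.
\item If $\sigma\ge L/2$, then $(\sigma/L)Y$ is uniform on a set that fills at least
half of a cube with side in $[r/2,r]$. Hence $w(\sigma)\le2K(r/2)^{-m}$.
\item If $\sigma\le L/2$, the density of $(1-\sigma/L)\xi$ is at most $\delta^{-1}$
times a translate of $G_{\ell^2}$, with $\ell\in[r/2,r]$. Hence
$w(\sigma)\le C(d)\delta^{-1}K(r/2)^{-m}$, by \eqref{gaussmean}.
\end{itemize}
Thus $w\le C(r+\theta)^{-m}$ on $(0,L)$. By \eqref{theta}, the last two terms of
\eqref{jensen} are bounded below by $-Cr^{1-m/2}$. So is the first term, because
$|\nu||A|\ge\delta r^d/2$, $L\le1$, $r\le1$ and $m>2$. Finally,
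$\E|\xi-n|^2\le2dr^2/\delta$ and $|Y-z|\le\sqrt d\,r/2$, so that
$(\E|\xi-Y|^2)^{1/2}\le|z-n|+Cr$. This proves \eqref{escape}.
\end{proof}

Let $\mathcal Q_r=\{Q_r(z):z\in r\Z^d\}$. For $f\ge0$ and a cube $Q$, let $\mu_Q(f)$
be a median of $f$ on $Q$. That is, each of the sets $\{f\ge\mu_Q(f)\}$ and
$\{f\le\mu_Q(f)\}$ fills at least half of $Q$.

\begin{lemma}\label{lem-median}
Let $U=U(x)\ge0$ be bounded and admissible, with constants $\alpha,\beta$. Put
$\lambda=\beta+1$ and
\[
\mathcal E_U(f)=\|\nabla f\|^2-\int_{\R^d}Uf^2\dd x+\lambda\|f\|^2.
\]
There is $C=C(d,\alpha,\beta)$ such that, for $0<r\le1$ and $0\le f\in H^1(\R^d)$,
\[
\|f\|^2\le Cr^2\mathcal E_U(f)+C\sum_{Q\in\mathcal Q_r}|Q|\,\mu_Q(f)^2.
\]
\end{lemma}

\begin{proof}
We first find a positive $h\in C^1(\R^d)$ such that
\begin{align}
\frac1{|Q|}\int_Qh^2\dd x&\le C\inf_Qh^2
&&\text{for all cubes $Q$ of side at most $2$},\label{A1}\\
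\int_{\R^d}h^2|\nabla(f/h)|^2\dd x&\le C\mathcal E_U(f)
&&\text{for all }f\in H^1(\R^d).\label{weighted}
\end{align}
If $\alpha<1$, take $h=1$.

Let now $\alpha=1$ and $d\le3$. The operator $H=-\Delta-U+\lambda$ satisfies $H\ge1$.
Fix a nonzero $g\in C_c^\infty(\R^d)$ with $g\ge0$, and set
$h=H^{-1}g=\int_0^\infty e^{-sH}g\dd s\ge0$. Then $h\in H^2\subset L^\infty$, so
$\Delta h$ is bounded and $h\in C^1$. Moreover $h=\Gamma*(Uh+g)>0$, where $\Gamma$ is
the kernel of $(\lambda-\Delta)^{-1}$.

The kernel $\Gamma$ itself satisfies \eqref{A1}. Indeed, let $Q$ have side $\ell\le2$.
If $\dist(0,Q)\ge\ell$, then $\sup_Q\Gamma\le C\inf_Q\Gamma$, because
$|\nabla\log\Gamma(x)|\le C(1+|x|^{-1})$. Otherwise $Q\subset B=B_{3\ell}(0)$. Near
the origin, $\Gamma$ is comparable to $1$, $\log(2/|x|)$ and $|x|^{-1}$ for $d=1,2,3$
respectively, and therefore $\ell^{-d}\int_B\Gamma^2\dd x\le C\inf_B\Gamma^2$. By
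Minkowski's inequality, for every $x\in Q$,
\[
\Big(\frac1{|Q|}\int_Qh^2\Big)^{1/2}
\le C\int_{\R^d}\Gamma(x-y)(Uh+g)(y)\dd y=Ch(x).
\]
This is \eqref{A1}. For $f\in C_c^\infty$, testing $Hh=g$ against $f^2/h$ gives the
ground state identity
\begin{equation}\label{ground}
\mathcal E_U(f)=\int_{\R^d}h^2|\nabla(f/h)|^2\dd x+\int_{\R^d}\frac gh\,f^2\dd x.
\end{equation}
Now \eqref{weighted} follows by density and Fatou's lemma.

Fix $Q\in\mathcal Q_r$. Put $\psi=f/h$ and $S=\{x\in Q:f(x)\le\mu_Q(f)\}$, and let
$\psi_S$ be the mean of $\psi$ over $S$. Since $|S|\ge|Q|/2$, the potential estimate
\cite[Lemma 7.16]{GT} gives
\[
|\psi(x)-\psi_S|\le C(d)\int_Q|x-y|^{1-d}|\nabla\psi(y)|\dd y
\qquad\text{for a.e. }x\in Q.
\]
By the Cauchy--Schwarz inequality,
$|\psi(x)-\psi_S|^2\le Cr\int_Q|x-y|^{1-d}|\nabla\psi(y)|^2\dd y$. For $y\in Q$,
applying \eqref{A1} to the cubes $Q_{2^{1-j}r}(y)$, $j\ge0$, gives
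$\int_Qh^2(x)|x-y|^{1-d}\dd x\le Crh^2(y)$. Hence
\[
\int_Qh^2|\psi-\psi_S|^2\dd x\le Cr^2\int_Qh^2|\nabla\psi|^2\dd x.
\]
Also $0\le\psi_S\le\mu_Q(f)/\inf_Qh$, so \eqref{A1} gives
$\psi_S^2\int_Qh^2\dd x\le C|Q|\mu_Q(f)^2$. Adding these two bounds, summing over $Q$
and using \eqref{weighted}, we obtain the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-general}}]
Put $\kappa=m/2-1\in(0,2)$. In Steps 1 and 2 we assume that $V$ is bounded, $t\le1$
and $u_0\ne0$. No constant will depend on $\|V\|_\infty$. By \eqref{FK},
\begin{equation}\label{dominate}
0<u^2(t,n)\le e^{2t\|V_+\|_\infty}(G_t*u_0^2)(n),
\end{equation}
so $\sum_{n\in E}u^2(t,n)$ is positive, and it is finite by \eqref{gausssum}. Let
$0<\tau\le t/4$; its value is chosen later.

\smallskip
\emph{Step 1. The observation controls the medians at earlier times.}
Let $0<s\le\tau$ and $0<r\le\sqrt\tau$. For $Q\in\mathcal Q_r$, choose $n_Q\in E$
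within distance $\rho$ of the center of $Q$. Let
$A=\{x\in Q:u(s,x)\ge\mu_Q(u(s))\}$. By the Markov property,
\[
u(t,n_Q)\ge\mu_Q(u(s))\;\E_{n_Q}
\Big[e^{-\int_0^{t-s}V_-(t-\sigma,X_\sigma)\dd\sigma}\one_A(X_{t-s})\Big].
\]
Lemma \ref{lem-escape} applies with $T=t-s$ and $W(\sigma,\cdot)=V_-(t-\sigma,\cdot)$,
because $r^2\le T/2$ and $\omega_t(n_Q)\ge\delta$. Therefore
\[
\mu_Q(u(s))^2\le
\exp\Big(\frac{(\rho+C\sqrt\tau)^2}{2(t-2\tau)}+Cr^{-\kappa}\Big)u^2(t,n_Q).
\]
Since $(t-2\tau)^{-1}\le t^{-1}(1+4\tau/t)$ and $\sqrt\tau/t\le1+\tau/t^2$, the
fraction in the exponent is at most $\rho^2/(2t)+C(1+\tau/t^2)$. For each $n\in E$,
the cubes with $n_Q=n$ lie in $Q_{2\rho+1}(n)$, so their total volume is at most
$(2\rho+1)^d$. It follows that
\begin{equation}\label{medians}
\sum_{Q\in\mathcal Q_r}|Q|\,\mu_Q(u(s))^2\le
\exp\Big(\frac{\rho^2}{2t}+C\Big(1+\frac\tau{t^2}\Big)+Cr^{-\kappa}\Big)
\sum_{n\in E}u^2(t,n).
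\end{equation}

\smallskip
\emph{Step 2. A differential inequality.}
Let $F(s)=e^{-2\lambda s}\|u(s)\|^2$, with $\lambda=\beta+1$. By the energy identity,
$F$ is absolutely continuous, and for a.e.\ $s$ we have $u(s)\in H^1$ and
\[
F'(s)\le-2e^{-2\lambda s}\mathcal E_{V_+(s,\cdot)}(u(s))\le0.
\]
Combine this with Lemma \ref{lem-median} and \eqref{medians}. For a.e.\
$s\in(0,\tau)$ we get
\begin{equation}\label{super}
F(s)\le-C_1r^2F'(s)+Me^{C_2r^{-\kappa}}\qquad\text{for all }0<r\le\sqrt\tau,
\end{equation}
where $C_1,C_2>0$ and
\[
M=\exp\Big(\frac{\rho^2}{2t}+C\Big(1+\frac\tau{t^2}\Big)\Big)\sum_{n\in E}u^2(t,n).
\]
Set $y(s)=\log(F(s)/(2M))$, a non-increasing function. We claim that
\begin{equation}\label{claim}
y(\tau)\le C\tau^{-\kappa/(2-\kappa)}.
\end{equation}
This is clear if $y(\tau)\le C_2\tau^{-\kappa/2}$, because $\tau\le1$. Otherwise
$y>C_2\tau^{-\kappa/2}$ on $[0,\tau]$, and we may take $r=(C_2/y(s))^{1/\kappa}$ in
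\eqref{super}. The last term there then equals $F(s)/2$, and so
\[
y'(s)\le-\frac1{2C_1}\Big(\frac{y(s)}{C_2}\Big)^{2/\kappa}
\qquad\text{for a.e. }s\in(0,\tau).
\]
Since $2/\kappa>1$, this says that $(y^{1-2/\kappa})'\ge c>0$. Hence
$y(\tau)^{1-2/\kappa}\ge c\tau$, which is \eqref{claim}.

As $\|u(t)\|^2\le e^{2\lambda}F(t)\le e^{2\lambda}F(\tau)$, we have shown that
\[
\|u(t)\|^2\le\exp\Big(\frac{\rho^2}{2t}
+C\Big(1+\frac\tau{t^2}+\tau^{-\frac{m-2}{6-m}}\Big)\Big)\sum_{n\in E}u^2(t,n).
\]
Take $\tau=\frac14t^{(6-m)/2}$ if $m\le4$, and $\tau=t/4$ if $m>4$. In both cases
$\tau/t^2$ and $\tau^{-(m-2)/(6-m)}$ are at most $Ct^{-\gamma}$. This proves
\eqref{main} for bounded $V$ and $t\le1$.

\smallskip
\emph{Step 3. Large times and unbounded potentials.}
If $V$ is bounded and $t>1$, apply the case just proved, at time $1$, to the solution
$u(t-1+\cdot)$ with potential $V(t-1+\cdot)$. Its survival probability at time $1$ is
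$\omega_t$. This gives \eqref{main} with a larger $C$ that is independent of $t$.

For general $V$, let $u_{k,l}$ be the solution with potential
$\min\{V_+,k\}-\min\{V_-,l\}$. These potentials satisfy the hypotheses with the same
constants, so \eqref{main} holds for each $u_{k,l}$. By \eqref{FK}, $u_{k,l}$
decreases pointwise to a function $u_k$ as $l\to\infty$, and $u_k$ increases
pointwise to $u$ as $k\to\infty$. Inequality \eqref{main} passes to the first limit by
dominated convergence, using \eqref{dominate} and \eqref{gausssum}. It passes to the
second by monotone convergence.
\end{proof}

\begin{proof}[\textbf{Proof of (i) of Theorem \ref{thm-lattice}}]
We have $\rho(\Z^d)^2=d/4$, and $\omega_t\ge\omega_1$ because $V$ is independent of
time. If $p>d/4$, apply Theorem \ref{thm-general} with $m=\max\{3,d/p\}<4$, for which
$\gamma<1$. If $d/6<p\le d/4$, apply it with $m=d/p$, for which $\gamma=\gamma_p\ge1$.
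For $p>d/2$, condition \eqref{survive} follows from Remark \ref{rem-survive}.
\end{proof}

The next lemma shows that a small ball surrounded by an absorbing wall hides heat
from the lattice. Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$ in
$B_1(0)$.

\begin{lemma}\label{lem-trap}
Let $W=W(x)\ge0$ and $\Lambda>0$. Suppose that $W=0$ on $B_r(a)$, that
$W\ge\Lambda^2$ on the shell $\{r<|x-a|<3r\}$, and that
$B_{3r}(a)\cap\Z^d=\emptyset$. Then
\[
\cost(t;-W,\Z^d)\ge\frac{c(d)}{1+t^{-d/2}}
\exp\Big(\frac{\Lambda r}{\sqrt d}-\frac{2\lambda_1t}{r^2}\Big),\qquad t>0.
\]
\end{lemma}

\begin{proof}
Let $u_0\ge0$ be the first Dirichlet eigenfunction of $B_r(a)$, extended by zero,
with $\|u_0\|=1$. Keeping in \eqref{FK} only the paths that stay in $B_r(a)$, we get
$\|u(t)\|\ge e^{-\lambda_1t/r^2}$. By the Cauchy--Schwarz inequality and
$e^{-2J_-}\le e^{-J_-}$,
\begin{equation}\label{CS}
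u^2(t,n)\le\E_n\big[e^{-J_-};\ X_t\in B_r(a)\big]\,(G_t*u_0^2)(n).
\end{equation}
A path from $n\in\Z^d$ with $X_t\in B_r(a)$ hits the sphere $\{|x-a|=2r\}$ at some
first point $x$. It then leaves $B_r(x)$ before time $t$, and this ball lies in the
shell. By the strong Markov property, the expectation in \eqref{CS} is at most
$\E_0e^{-\Lambda^2\zeta}$, where $\zeta$ is the exit time from $B_r(0)$.

The process $e^{-\Lambda^2s}\sum_{i=1}^d\cosh(\Lambda X_s^i)$ is a martingale, bounded
up to time $\zeta$, and some coordinate satisfies $|X_\zeta^i|\ge r/\sqrt d$. Optional
stopping gives $\E_0e^{-\Lambda^2\zeta}\le2d\,e^{-\Lambda r/\sqrt d}$. It remains to
sum \eqref{CS} over $n$ and use \eqref{gausssum}.
\end{proof}

In the next two proofs, $e_1=(1,0,\dots,0)$ and $a_j=(j+\frac12)e_1$.

\begin{proof}[\textbf{Proof of (ii) of Theorem \ref{thm-lattice}}]
The potentials below vanish at distance less than $1/8$ from $\Z^d$, so they satisfy
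\eqref{survive} by Remark \ref{rem-survive}. Let $b>0$, $r_j=2^{-j}$ and
\[
V=-b^2\sum_{j\ge4}r_j^{-d/p}\,\one_{\{r_j<|x-a_j|<3r_j\}}.
\]
This function is locally bounded. It belongs to $L^p_{U,loc}$, because $|V|^p$ has the
same integral over every shell. With $\kappa=\frac d{2p}-1$, Lemma \ref{lem-trap}
gives
\[
\log\cost(t;V,\Z^d)\ge\frac b{\sqrt d}\,r_j^{-\kappa}-2\lambda_1t\,r_j^{-2}
-\log(1+t^{-d/2})-C(d),\qquad j\ge4.
\]
If $p<d/6$, then $\kappa>2$, and the right side tends to infinity with $j$ for every
$t$. If $p=d/6$, the same is true for $t\le T$, provided $b>2\sqrt d\,\lambda_1T$. If
$d/6<p\le d/4$, then $1\le\kappa<2$ and $\kappa/(2-\kappa)=\gamma_p$. For small $t$,
choose $j$ with $r_j\le t^{1/(2-\kappa)}<2r_j$. This gives
\[
\liminf_{t\to0}t^{\gamma_p}\log\cost(t;V,\Z^d)\ge\frac b{\sqrt d}-8\lambda_1,
\]
which exceeds $N$ when $b$ is large.

It remains to prove (a) for $p<1$. Set
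\[
w(s)=\Big(\frac1{|s-\frac14|}+\frac1{|s-\frac34|}\Big)\one_{[\frac18,\frac78]}(s),
\qquad V(x)=-\sum_{j\ge1}\min\{j,w(x_1-j)\}.
\]
Then $V$ is locally bounded and belongs to $L^p_{U,loc}$. Let $\varphi\ge0$ be the
normalized first Dirichlet eigenfunction of $B_{1/8}(0)$, and let $u_j$ be the
solution with datum $\varphi(\cdot-a_j)$. Since $|V|\le16$ on $B_{1/8}(a_j)$, we have
$\|u_j(t)\|\ge e^{-(16+64\lambda_1)t}$. On the other hand, for $n\in\Z^d$,
\begin{equation}\label{thin}
u_j(t,n+je_1)\le
\E_n\Big[\exp\Big(-\int_0^t\min\{j,w(X_s^1)\}\dd s\Big)\varphi(X_t-a_0)\Big].
\end{equation}
If $X_t\in B_{1/8}(a_0)$, then $X^1$ has hit $\frac14$ or $\frac34$ before time $t$.
Almost surely on this event, its local time at time $t$ is positive at that level and
continuous in the level. The occupation formula then gives
$\int_0^tw(X_s^1)\dd s=\infty$. So the right side of \eqref{thin} tends to $0$ as
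$j\to\infty$. Its square is dominated by the summable sequence
$(G_t*\varphi^2)(n-a_0)$. Hence $\sum_nu_j^2(t,n)\to0$, and
$\cost(t;V,\Z^d)=\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of (iii) of Theorem \ref{thm-lattice}}]
Let $\Gamma$ be the kernel of $(1-\Delta)^{-1}$. For $d\ge4$ it is not square
integrable near $0$. For $j\ge1$, take a smooth $g_j\ge0$ supported in
$B_{1/16}(a_j)$ with integral $2^{-j}$. By Fatou's lemma, we can concentrate $g_j$ so
near $a_j$ that $\|\Gamma*g_j\|_{L^2(B_{1/8}(a_j))}\ge j$. Put
\[
g=\sum_{j\ge1}g_j,\qquad h=\Gamma*g,\qquad V=g/h.
\]
Then $h>0$ and $V\ge0$ are smooth, and $(1-\Delta-V)h=0$. As in \eqref{ground},
\begin{equation}\label{ground2}
\|\nabla f\|^2-\int_{\R^d}Vf^2\dd x+\|f\|^2=\int_{\R^d}h^2|\nabla(f/h)|^2\dd x,
\qquad f\in C_c^\infty(\R^d).
\end{equation}
Thus \eqref{form} holds with $\alpha=\beta=1$. The support of $g$ is at distance at
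least $1/16$ from $\Z^d$ and from the shells $\{\frac18\le|x-a_j|\le\frac14\}$. Since
$\int g=1$ and $\Gamma$ decays exponentially, $h$ is bounded on the union of these
shells, and $\sum_{n\in\Z^d}h(n)<\infty$.

Take $\chi\in C_c^\infty(B_{1/4}(0))$ with $0\le\chi\le1$ and $\chi=1$ on
$B_{1/8}(0)$. Let $u_0=\chi(\cdot-a_j)h$, so that $\|u_0\|\ge j$. By \eqref{ground2},
\[
\|\nabla u_0\|^2-\int_{\R^d}Vu_0^2\dd x\le C-j^2\le0
\]
for large $j$. The potential $V_j=V\one_{B_{1/4}(a_j)}$ is bounded, is at most $V$,
and equals $V$ on the support of $u_0$. Jensen's inequality for the spectral measure
of $\Delta+V_j$ therefore gives
\[
\|u(t)\|\ge\|e^{t(\Delta+V_j)}u_0\|\ge\|u_0\|\ge j.
\]
By It\^o's formula, $\exp(-s+\int_0^sV(X_\sigma)\dd\sigma)h(X_s)$ is a positive local
martingale, hence a supermartingale. As $u_0\le h$, we get $u(t,n)\le e^th(n)$. So
$\sum_nu^2(t,n)$ is bounded independently of $j$, and $\cost(t;V,\Z^d)=\infty$.
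\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-sets}}]
By the H\"older and Gagliardo--Nirenberg inequalities on unit cubes, \eqref{form}
holds with $\alpha=\frac12$ and some $\beta$. Hence Theorem \ref{thm-general} gives
the sufficiency in (i), when applied to $\{n\in E:\omega_t(n)\ge\delta\}$. It also
gives the upper bound in (ii), since $\gamma<1$ for $m<4$.

For the converse statements, fix $T>0$ and $0<\eta\le\frac12$, and let $0<t\le T$. The
constants below may depend on $V,E,T,\eta$. For $s\le1$ we have
$G_s*V_+(\sigma,\cdot)\le Cs^{-d/(2q)}$ uniformly in $\sigma$, as in
\eqref{gaussmean}, and this bound is integrable at $s=0$. Khasminskii's lemma (see
\cite{Simon}) says that if the integral of a non-negative potential along the path
over a time interval has expectation at most $\frac12$ from every starting point,
then its exponential has expectation at most $2$. We apply it to space-time Brownian
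motion on short intervals and use the Markov property. This gives
\[
\sup_{0<t\le T}\ \sup_x\E_xe^{kJ_+}<\infty\qquad\text{for every }k>0.
\]
H\"older's inequality with exponents $4,4,2$ in \eqref{FK} now yields
\begin{equation}\label{upper1}
u^2(t,n)\le C\,\omega_t(n)^{1/2}(G_t*u_0^2)(n).
\end{equation}

Take $u_0=\one_B$, where $B=B_\eta(x_0)$ and $x_0$ is arbitrary. H\"older's inequality
also gives $u^2(t,n)\le C\,\PP_n(X_t\in B)^{2(1-\eta)}$. For $|z|\ge D\ge0$ we have
$G_t(z)\le\eta^{-d/2}e^{-(1-\eta)D^2/(4t)}G_{t/\eta}(z)$. Since $2(1-\eta)\ge1$, these
bounds and \eqref{gausssum} imply
\begin{equation}\label{upper2}
\sum_{n\in E,\ \dist(n,B)\ge D}u^2(t,n)
\le C(1+t^{-d/2})\,e^{-(1-\eta)^2D^2/(2t)}.
\end{equation}
Next, $P=\int_B\PP_x(X_t\in B)\dd x$ has a positive lower bound that depends only on
$d,\eta,T$. By \eqref{morrey} with $r=1$, we have $\int_B\E_xJ_-\dd x\le KT$. Jensen's
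inequality for the probability measure $P^{-1}\one_B(x)\one_B(X_t)\dd\PP_x\dd x$ gives
$\int_Bu(t,x)\dd x\ge Pe^{-KT/P}$. Hence
\begin{equation}\label{lower}
\|u(t)\|\ge c>0,\qquad\text{uniformly in $x_0$ and in $t\le T$}.
\end{equation}

Suppose that the condition in (i) fails at time $t$, and take $T=t$ and
$\eta=\frac12$. For each $j\ge1$ there is $x_j$ such that $\omega_t<1/j$ on
$E\cap B_j(x_j)$. With $x_0=x_j$, it follows from \eqref{gausssum}, \eqref{upper1} and
\eqref{upper2} that
\[
\sum_{n\in E}u^2(t,n)\le C\big(j^{-1/2}+e^{-(j-1)^2/(8t)}\big)\longrightarrow0
\qquad\text{as }j\to\infty.
\]
By \eqref{lower}, $\cost(t;V,E)=\infty$. This proves (i).

For (ii), take $T=1$ and $\eta<\rho(E)/2$, and choose $x_0$ with
$\dist(x_0,E)\ge\rho(E)-\eta$. Then \eqref{upper2} with $D=\rho(E)-2\eta$ and
\eqref{lower} give
\[
\liminf_{t\to0}t\log\cost(t;V,E)\ge\tfrac12(1-\eta)^2(\rho(E)-2\eta)^2.
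\]
Letting $\eta\to0$ finishes the proof.
\end{proof}

\section{Applications to controllability}

In \cite[Section 3]{WZZ}, lattice observability is used to steer the free heat
equation to a non-negative state by one impulse supported on $\Z^d$. We obtain the
same conclusion for singular potentials, with non-negative impulses and an explicit
cost. As in \cite{WZZ,LB}, the argument is duality on the cone of non-negative
functions.

In this section, $V$ is independent of time, $V_+\in L^q_{U,loc}$ for some
$q>\max\{1,d/2\}$, and \eqref{morrey} holds with $2<m<6$. We also assume that
$\rho=\rho(E)<\infty$ and $\inf_E\omega_1>0$. For $0<\tau<T$ and $v\in\ell^2(E)$,
consider
\begin{equation}\label{control}
\begin{cases}
\partial_ty=(\Delta+V)y, & t\in(0,T)\setminus\{\tau\},\\
y(\tau)=y(\tau^-)+\sum_{n\in E}v_n\delta_n,\\
y(0)=y_0\in L^2(\R^d),
\end{cases}
\end{equation}
where $\delta_n$ is the Dirac mass at $n$.

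Let $S(t)$ be the linear extension to real $L^2(\R^d)$ of the map $u_0\mapsto u(t)$ in
\eqref{FK}. For the truncated potentials this operator is self-adjoint, with norm at
most $e^{\beta t}$. Both properties pass to the limit. By \eqref{upper1} and
\eqref{gausssum}, the operator
\[
R\varphi=\big((S(T-\tau)\varphi)(n)\big)_{n\in E}
\]
is bounded from $L^2(\R^d)$ to $\ell^2(E)$. We understand \eqref{control} by
transposition, so that its final state is
\[
y(T;v)=S(T)y_0+R^*v\in L^2(\R^d).
\]

\begin{theorem}\label{thm-control}
Under the assumptions of this section, for every $y_0\in L^2(\R^d)$ there is a control
$v\in\ell^2(E)$ with all $v_n\ge0$ such that
\[
y(T;-v)\le0\le y(T;v)\qquad\text{a.e. in }\R^d
\]
and
\[
\|v\|_{\ell^2}\le\exp\Big(\frac{\rho^2}{4(T-\tau)}
+C\big(1+(T-\tau)^{-\gamma}\big)+\beta\tau\Big)\|y_0\|.
\]
Here $\gamma$ is as in \eqref{main}, and $C$ is independent of $T$, $\tau$ and $y_0$.
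\end{theorem}

\begin{proof}
Put $z=|S(\tau)y_0|$ and $M=\cost(T-\tau;V,E)^{1/2}\|z\|$. By Theorem
\ref{thm-general} and $\|z\|\le e^{\beta\tau}\|y_0\|$, the number $M$ is at most the
stated bound. Consider
\[
\mathcal K=\big\{R^*v-w:\ v\ge0,\ \|v\|_{\ell^2}\le M,\ 0\le w\in L^2(\R^d)\big\}.
\]
This is the sum of a weakly compact convex set and a closed convex cone, so it is
closed and convex.

Suppose that $S(T-\tau)z\notin\mathcal K$. Then there is $\varphi\in L^2(\R^d)$ with
\[
\langle S(T-\tau)z,\varphi\rangle>\sup_{f\in\mathcal K}\langle f,\varphi\rangle.
\]
The supremum is finite, which forces $\varphi\ge0$. Thus $R\varphi\ge0$, and the
supremum equals $M\|R\varphi\|_{\ell^2}$. But the definition of $\cost$ gives
\[
M\|R\varphi\|_{\ell^2}\ge\|z\|\,\|S(T-\tau)\varphi\|
\ge\langle S(T-\tau)z,\varphi\rangle,
\]
a contradiction. Hence some $v\ge0$ with $\|v\|_{\ell^2}\le M$ satisfies
$R^*v\ge S(T-\tau)z\ge|S(T)y_0|$. This $v$ has the required properties.
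\end{proof}

\end{document}
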